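# Minimum cost flows in networks with $O(n^2)$ arcs in strongly polynomial expected time $n^{8/3+o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract:** The running time bounds of the scaling out-of-kilter algorithms are at least quadratic in the number of arcs, and so is the bound of Orlin's strongly polynomial algorithm. We give a Las Vegas algorithm for networks with $n$ nodes, $m=O(n^2)$ arcs, and finite integer bounds and costs of arbitrary size. It brings all arcs into kilter in an expected number of $\min\{nm,\ n^2m^{1/3}\}\,n^{o(1)}\le n^{8/3+o(1)}$ arithmetic operations, on numbers of polynomial length. For an infeasible network it finds a smallest total relaxation of the bounds in the same time.

**Keywords:** network flows, minimum cost flow, strongly polynomial algorithms, kilter conditions

## 1. Introduction

The out-of-kilter method of Minty (1960) and Fulkerson (1961) searches for a flow and node potentials under which every arc satisfies complementary slackness. Ciupala (2005) made it polynomial by scaling. The MOK algorithm of Ghiyasvand (2014) also accepts infeasible networks. It takes $O(m^2n\log(nU))$ time, or $O(mS(n,m)\log(nU))$ time in its faster form. Here $U$ is the largest absolute arc bound, and $S(n,m)$ is the time of a shortest path computation.

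Tardos (1985) obtained the first bound that is independent of the data. The best published bound of this kind known to us is $O(mS(n,m)\log n)$, due to Orlin (1993). On dense networks it is $O(n^4\log n)$. The almost-linear algorithm of Chen et al. (2022) and the near-linear algorithm of arXiv:2612.21496 are faster for short numbers, but their operation counts grow with the length of the numbers. Hair et al. (2026) removed this dependence for the special case of shortest paths with negative lengths.

We show that, for integer data and $m=O(n^2)$, an expected number of $\min\{nm,\ n^2m^{1/3}\}\,n^{o(1)}$ operations suffices. The algorithm scales the capacities. An arc whose capacity is far above the current scale acts only as a constraint on the potentials, and few such arcs ever leave their bound. We therefore omit most of them and check the result later. The omitted arcs are chosen so that, whenever one of them turns out to be needed, many other arcs are proved to be useless.

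Several ingredients come from earlier work. Contraction, and the fact that a datum matters for only $O(\log m)$ scales, are from Orlin (1993). The proximity argument follows Tardos (1985). Working with a subset of the constraints is in the spirit of Clarkson (1995), and the way exceptions eliminate candidates recalls Kleitman and Winston (1982). Our subroutine for small capacities applies a mistake bound in the style of Littlestone (1988) to a logarithmic barrier. It borrows the idea of repeatedly rebuilt levels from Chen et al. (2022), and it uses data structures of Madry (2010) and van den Brand et al. (2024).

Section 2 collects notation and known results. Section 3 develops the scaling step, and Section 4 proves the main bound. Section 5 compares the algorithms and treats infeasible networks.

## 2. Preliminaries

### 2.1. Notation and definitions

The network $D=(N,A)$ has $n$ nodes and $m=O(n^2)$ arcs, and no loops or isolated nodes. Parallel arcs are allowed. We assume throughout that $m$ is sufficiently large. For $S\subseteq N$, let $\partial S$ be the set of arcs with exactly one end in $S$.

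For an arc vector $r$ and potentials $\pi$, put $r^\pi_{ij}=r_{ij}-\pi_i+\pi_j$. We write $r\equiv r'$ if $r'=r^\pi$ for some $\pi$. Equivalent vectors have the same scalar product with every circulation.

Time means the number of arithmetic operations, comparisons and random bits. The notation $\tilde O$ hides powers of $\log m$.

### 2.2. The minimum cost flow problem and optimality

Given integer vectors $l\le u$ and $c$, we seek a circulation $x$ with $l\le x\le u$ that minimizes $c\cdot x$. A feasible $x$ is optimal exactly when some $\pi$ puts every arc *in kilter*:
$$c^\pi_e>0\Rightarrow x_e=l_e,\qquad c^\pi_e<0\Rightarrow x_e=u_e. \tag{1}$$

We normalize the problem in three steps.

1. Subtract $l$. The bounds become $0\le x\le u$, and each node gets a prescribed net outflow $b_i$. Drop the arcs of capacity zero.
2. Join a new node to every node in both directions, with capacity $1+\sum|b_i|$ and cost $1+\sum|c_e|$. The new problem is feasible, and $n\le m$. Its optimal flows avoid the new arcs exactly when the original problem is feasible.
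3. Replace the cost $c_e$ of the $k$th arc by $2^{m+1}c_e+2^k$. Every nonempty signed sum of distinct arc costs is now nonzero, and sums that were nonzero keep their signs.

The normalized problem has a unique optimum $x^*$, which is also optimal for the costs before step 3. Put $\sigma_e=\min\{x^*_e,u_e-x^*_e\}$, and call $e$ *free* if $\sigma_e>0$. The free arcs form a forest.

### 2.3. Cuts and trees

In Theorems 2 and 3 and Lemma 1, arc directions are ignored, and the weights $w$ lie between $m^{-O(1)}$ and $m^{O(1)}$.

**THEOREM 1** (Hoffman, 1960). *Let $w\ge0$, and let $g$ be a node vector with $|g(S)|\le w(\partial S)$ for all $S\subseteq N$. Then some flow $z$ with $|z_e|\le w_e$ has net outflows $g$.*

**THEOREM 2** (van den Brand et al., 2024; the deterministic tree cut sparsifier and its layer graph). *There is $\gamma=m^{o(1)}$ with the following property. For a weighted graph with $O(m)$ arcs under insertions and deletions, one can maintain the following, with initial time $\gamma m$ and amortized update time $\gamma$.*

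*(a) A capacitated tree $T$ of depth at most $\gamma$ whose vertices include $N$. For any two disjoint node sets, their minimum cut in $T$ is between $1$ and $\gamma$ times their minimum cut in the graph.*

*(b) A layered digraph whose bottom vertices are the arcs, and in which at most $\gamma$ paths end at any vertex. Each tree edge $f$ has a vertex that reaches all arcs crossing the cut of $f$. The arcs it reaches have total weight at most $\gamma\operatorname{cap}(f)$.*

At each vertex of the layered digraph, store the sum of $w_e$ over all paths from it to an arc $e$. We can then sample a path in proportion to its weight. Rejection removes the multiplicities and the arcs that do not cross $f$. Thus, after enlarging $\gamma$, we can *draw from $f$* in time $\gamma$. This returns each arc $e$ crossing $f$ with probability exactly $w_e/(\gamma\operatorname{cap}(f))$, and otherwise returns nothing.

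**THEOREM 3** (Madry, 2010; the forests of the $j$-tree construction). *Given a connected graph with $k$ arcs and $t\ge1$, one can sample in time $\tilde O(tk)$ a rooted spanning forest with $\max\{1,\tilde O(k/t)\}$ trees such that $\mathbb E\,w(\partial S_e)=\tilde O(w_e)$ for every arc $e$. Here $S_e$ is the set of nodes below $e$, and is empty if $e$ is outside the forest.*

The *load* of an arc of a spanning tree is the weight of its fundamental cut. Other arcs have load zero. Trees of small expected load go back to Räcke (2008), and the next lemma is Madry's recursion.

**LEMMA 1** *In a connected graph with $k\le m^{O(1)}$ arcs, one can sample in time $km^{o(1)}$ a spanning tree in which every arc $e$ has expected load at most $m^{o(1)}w_e$.*

**PROOF** Sparsify the graph as in Benczúr and Karger (2015). This preserves weights in expectation, and with high probability it preserves all cuts within a factor $2$. Apply Theorem 3 so as to divide the number of nodes by $2^{\sqrt{\log m}}$. Contract the forest and recurse.

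The fundamental cut of a forest arc $e$ is covered by $\partial S_e$ and the fundamental cuts of the recursively chosen arcs in $\partial S_e$. Hence each of the $O(\sqrt{\log m})$ stages loses a factor $\tilde O(1)$. $\square$

From now on $\gamma\ge\log m$ also bounds the factors in Lemma 1. In a disconnected graph we apply the lemma to each component.

## 3. The scaling algorithm

### 3.1. Small capacities and arbitrary costs

This subsection treats a feasible problem with $m$ arcs, arbitrary integer costs, and integer capacities and supplies of size $m^{O(1)}$. After the standard transformation to a transportation problem there are no upper bounds, and every feasible flow is at most $W=m^{O(1)}$ on every arc. For the analysis, fix an integral optimum $x^*$ and optimal reduced costs $s\equiv c$. Thus $s\ge0$ and $s\cdot x^*=0$.

We keep a set of *live* arcs with weights $y_e\le W$. Initially all arcs are live and have weight $W$. The aim is to remove every arc with $s_e>0$ and no arc with $x^*_e>0$. All vectors and equivalences refer to the live arcs. Let $s_{\max}$ be the largest live $s_e$, and put $G=s\cdot y$. We analyze the process up to the first removal of an arc with $x_e^*>0$, and show at the end that such a removal is unlikely.

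Let $P$ be a sufficiently large fixed power of $m$. Put $\Gamma=\exp\sqrt{\ln m\ln\gamma}$ and $H=\lceil\log_\Gamma m\rceil$. Both $\Gamma$ and $\gamma^H$ are $m^{o(1)}$. A small number $\kappa=m^{-o(1)}$ is fixed below, and $\alpha=\kappa/(4\gamma^2)$.

To *update $e$ with sign $\epsilon=\pm1$*, replace $y_e$ by $y_e/(1+\epsilon\alpha)$, round up to a multiple of $m^{-6}$, and cap at $W$. Remove $e$ if its weight is now below $m^{-4}$. The potential
$$\Psi=\sum_{e\text{ live}}\big(x^*_e/y_e+\ln(m^4y_e)+1\big)$$
is nonnegative and is initially $O(m\log m)$. Rounding adds at most $\alpha^2$ to it, while capping and removal do not increase it. So an update changes $\Psi$ by at most
$$\epsilon\alpha(x^*_e/y_e-1)+2\alpha^2. \tag{2}$$

**Balancing.** Maintain the tree of Theorem 2 for the weights $y$. Let $g$ be the net outflow of $y$ minus $b$. Since the tree is shallow, we can also maintain the sum $g_f$ of $g$ below each tree edge $f$.

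While some $f$ has $|g_f|>(\kappa/\gamma)\operatorname{cap}(f)$, draw from $f$. Update the drawn arc with sign $+1$ if it crosses in the direction of the surplus, and with sign $-1$ otherwise. The net flow of $y-x^*$ across the cut is $g_f$. By (2), each draw therefore lowers $\Psi$ in expectation by at least $\alpha\kappa/\gamma^2-2\alpha^2=2\alpha^2$.

When the loop ends, Theorem 2(a) gives $|g(S)|\le\kappa\,y(\partial S)$ for all $S$. By Theorem 1 there is a feasible flow $x$ on the live arcs with $|x_e-y_e|\le\kappa y_e$. We balance at the start and after every other update, so such an $x$ is always available for the analysis.

Say that $v$ *represents $c$ with error $a$* if $c\equiv v+z$ and $\|z\|_\infty\le a$. In that case, for every $r\equiv v$,
$$r\cdot(x-x^*)\ \ge\ s\cdot x-mWa\ \ge\ G/2-mWa. \tag{3}$$

**DEFINITION 1** *Let $v$ be supported on $X$, and let $T$ be the tree for the live arcs outside $X$, with weights $w$. A* fit *of $v$ is a vector $r\equiv v$ given as a sum of terms of two kinds:*

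- *an entry $r_e$ with $e\in X$, of* mass *$w_e|r_e|$;*
- *$t_f$ times the signed incidence vector of the arcs outside $X$ that cross a tree edge $f$, of mass $\gamma\operatorname{cap}(f)|t_f|$.*

The total mass of a fit is at least $\sum w_e|r_e|$.

**LEMMA 2** *For some $\gamma_1=\gamma^{O(1)}$, one can sample a fit $r$ of $v$ in time $\gamma_1(|X|+1)$ such that the following hold for every fixed $v'\equiv v$.*

*(a) The expected mass is at most $\gamma_1\sum w_e|v'_e|$.*

*(b) Suppose that $w=1$ and that at most $k$ entries of $v'$ exceed $t$ in absolute value. Then the expected number of entries of $r$ exceeding $m^3t$ in absolute value is at most $\gamma_1k$. Moreover, with high probability $r$ can be listed, in expected time $\gamma_1(|X|+1)$.*

**PROOF** Form a graph from $X$ and the subtree of $T$ that spans the ends of $X$. It has $O(\gamma|X|)$ edges. Give the tree edges their capacities as weights and the value zero, and give $X$ the values $v$. Sample a spanning forest by Lemma 1, and choose potentials that make its values zero. Extend the potentials so that they are constant on the parts of $T$ hanging from the subtree. This defines the fit.

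The new value of an edge is the signed sum of the old values around its fundamental cycle. This sum is the same for any equivalent vector. Write $v'=v^q$. It remains to extend $q$ suitably to the vertices of $T$.

(a) For each threshold, take the inclusion-minimal minimum cut of $T$ that separates the nodes with $q$ above the threshold from the other nodes. These cuts are nested. They define an extension whose capacity-weighted variation on $T$ is at most $\gamma\sum_{e\notin X}w_e|v'_e|$. Now apply the load bound.

(b) Consider the components formed by the arcs outside $X$ with $|v'_e|\le t$. Their boundaries outside $X$ have total size at most $2k$. So tree edges of total capacity at most $2\gamma k$ separate all these components from each other. In each remaining piece of $T$, give the additional vertices the value of $q$ at one node of that piece, if it has a node.

All edges now have values $O(mt)$, except for a set of weight at most $3\gamma k$. The edges whose fundamental cycles meet this set have expected weight $O(\gamma^2k)$. At most $\operatorname{cap}(f)$ arcs cross $f$, and each arc crosses at most $2\gamma$ tree edges. This proves the first assertion.

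Taking $q=0$ shows that the edges with $t_f\ne0$ have expected total capacity $O(\gamma|X|)$. Drawing $O(\gamma\operatorname{cap}(f)\log m)$ times from each of them lists all crossing arcs with high probability. $\square$

**The procedure Phase$(v,\theta)$.** Its input represents $c$ with error $\theta/P$, has support $X\neq\emptyset$, and satisfies $s_{\max}\le P^3\theta$. Its purpose is to achieve $s_{\max}\le\theta$. Put
$$h=\lceil\log_\Gamma|X|\rceil,\qquad T_i=\Gamma^{h-i},\qquad g_0=\theta P^{-1/2}.$$

There are levels $0,\dots,h$. Level $i$ stores a fit $r^i$, of mass $Z_i$, for the weights $y$ at the time $\tau_i$ when the level was last built. It has its own tree, which is brought up to date only at such times. Let $\bar r^i$ be $r^i$ with zeros on the arcs updated since $\tau_i$.

Level $0$ is built as a fit of $v$. Level $i>0$ is built as a fit of the part that $\bar r^0+\dots+\bar r^{i-1}$ has lost since $\tau_{i-1}$. That part is supported on the arcs updated since $\tau_{i-1}$. Thus $\bar r^0+\dots+\bar r^i\equiv v$ immediately after level $i$ is built.

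We always take the lightest of $O(\log m)$ fits. With high probability, Lemma 2(a) then gives
$$Z_i\le2\gamma_1\big(G(\tau_i)+g_0+Z_0+\dots+Z_{i-1}\big).$$
Consequently, with $\Lambda=(2\gamma_1+1)^{H+1}$,
$$Z:=g_0+\sum_iZ_i\ \le\ \Lambda\big(g_0+\max_iG(\tau_i)\big). \tag{4}$$

The procedure builds all levels and then repeats the following *round*.

1. Choose one level $i$. Each $i<h$ has probability $1/T_i$, and $h$ has the remaining probability. Build levels $i,\dots,h$. If $i=0$ and $Z_0\le\theta P^{-1/4}$, return.
2. Select at most one stored term, each with probability equal to its mass divided by $Z$. If it is a cut term, draw from its tree edge.
3. If this yields an arc that has not been updated since its level was built, update the arc with the sign that the term has on it. Then balance.

**LEMMA 3** *On return, $s_{\max}\le\theta$. Every round raises $\Psi$ by at most $3\alpha\kappa$ in expectation, apart from balancing. Certain rounds, called* productive, *lower this bound by $\alpha/(8\Lambda)$. For some $R=m^{o(1)}$ independent of $\kappa$,*
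$$\mathbb E[\text{rounds}]\le R\big(\mathbb E[\text{productive rounds}]+T_0\big).$$

**PROOF** On return, (3) gives $G/2\le m^4WZ_0+mW\theta/P$. Since $s_{\max}\le m^4G$ and $P$ is large, $s_{\max}\le\theta$.

Put $r=\sum_i\bar r^i\equiv v$. The expected sign applied to arc $e$ is $y_er_e/Z$. Also $|r\cdot(y-x)|\le\kappa Z$. By (2) and (3), the expected change of $\Psi$ is at most
$$-\alpha\,r\cdot(y-x^*)/Z+2\alpha^2\ \le\ -\alpha G/(2Z)+3\alpha\kappa .$$

Let $\lambda=\lceil\log_2(1+G/g_0)\rceil$. It lies in $[0,J]$ for some $J=O(\log m)$. Let $M_i=\max_{j\le i}\lambda(\tau_j)$. Call a round *high* if $\lambda\ge M_h$ at its start. Call it productive if it is high, has $G\ge g_0$, and does not return. In a productive round (4) gives $Z\le4\Lambda G$, as required.

To count the rounds, use $\Theta=\sum_i(16J)^iT_iM_i$, which is initially at most $2JT_0$. Choosing level $j$ raises $\Theta$ by at most $2J(16J)^jT_j$. So any round raises it by at most $4J(16J)^h$ in expectation.

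In a round that is not high, let $i$ be least with $M_i>\lambda$. Choosing a level above $i$ does not raise $\Theta$. Choosing $i$ lowers it by at least $(16J)^iT_i$, and this has probability at least $1/(2T_i)$. The levels below $i$ contribute at most $(16J)^i/4$ in expectation. Hence $\Theta$ falls by at least $1/4$ in expectation. The expected number of rounds that are not high is therefore at most
$$(16J)^{h+1}\mathbb E[\text{high rounds}]+8JT_0.$$

Finally, once $G<g_0$ we have $s_{\max}<m^4g_0$, and so $G\le m^5Wg_0$ from then on. The next choice of level $0$ then returns, after $T_0$ rounds in expectation. Thus $R=4(16J)^{H+1}$ suffices. $\square$

We now fix $\kappa=1/(48\Lambda R)$.

**THEOREM 4** *A feasible problem with $m$ arcs, integer capacities and supplies of size $m^{O(1)}$, and arbitrary integer costs can be solved in time $m^{1+o(1)}$, on numbers of polynomial length. The failure probability is at most any prescribed inverse power of $m$.*

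**PROOF** Let $q_i=\lfloor m/\Gamma^i\rfloor$. We define a procedure Reduce$(i,v,a)$. Its input has at most $q_i$ nonzero entries and represents $c$ with error $a$. It achieves $s_{\max}\le Pa$. If $v=0$, this already holds by (3). Otherwise it repeats the following iteration.

1. List a fit of $v$ for unit weights. Keep its $q_{i+1}$ entries of largest absolute value, and call the result $v'$. Let $z$ be the largest absolute value discarded, and put $a'=a+z$.
2. Call Reduce$(i+1,v',a')$.
3. Put $\theta=\max\{Pa,\ a'/P^2\}$, and call Phase$(v,\theta)$ if $\theta>0$. Return if $\theta=Pa$.

Step 2 ensures the precondition of Phase.

Let $k=\lceil(q_{i+1}+1)/(2\gamma_1)\rceil$. Let $s^\circ$ be the $k$th largest live $s_e$ at the start of an iteration, or zero if there is none. By Lemma 2(b) and Markov's inequality, $z\le m^3(s^\circ+a)$ with probability at least $1/2$. If this happens and the iteration does not return, then $a'>P^3a$, which implies $s^\circ>a'/P^2=\theta$. In that case the iteration removes at least $k$ arcs.

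The expected total number $I_i$ of iterations at depth $i$ thus satisfies $I_i\le2I_{i-1}+4\gamma_1\Gamma^{i+1}$, with $I_{-1}=1$. It follows that $\sum_iI_iq_i=m^{1+o(1)}$. This bounds the time of step 1, and it also bounds the expected sum of $T_0$ over all phases.

Now add up the expected changes of $\Psi\ge0$. By Lemma 3 and the choice of $\kappa$,
$$2\alpha^2\,\mathbb E[\text{balancing draws}]+\frac{\alpha}{16\Lambda}\mathbb E[\text{productive rounds}]\le O(m\log m)+\mathbb E\sum T_0 .$$
So there are $m^{1+o(1)}$ draws, rounds and updates in expectation.

Level $0$ of a phase is built with probability $1/T_0\le1/|X|$ per round. An updated arc stays in the input of a level $i>0$ for $O(\Gamma)$ builds in expectation. The $H+3$ trees are reused throughout, and are restarted after every $m$ changes. Hence the expected time is $m^{1+o(1)}$.

Stop the process after $m^2$ rounds and draws. After $t$ of them, $\Psi+m^2-t$ is a nonnegative supermartingale. Removing an arc with $x^*_e\ge1$ requires $\Psi\ge m^4$, so this has probability $O(m^{-2})$.

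Reduce$(0,c,0)$ ends with $s_{\max}=0$. Every feasible flow on the live arcs is then optimal, and the algorithm of Chen et al. (2022) finds one in time $m^{1+o(1)}$. Cut each run off at a constant multiple of the expected time, and take the cheapest feasible result of $O(\log m)$ runs. All cost values arise from $O(H)$ stages of polynomially many additions, so they have polynomial length. $\square$

### 3.2. A scaling step

We return to the normalized problem of Section 2.2. To *reverse* an arc is to replace $x_e$ by $u_e-x_e$. This turns the arc round, negates its cost and changes two supplies.

**DEFINITION 2** *A* state *consists of a scale $\Delta$, a forest $F$ of* contracted *arcs, and a direction for each arc. An arc outside $F$ is* large *if $u_e\ge3\Delta$, and* small *otherwise. The state is* correct *if $F=\{e:\sigma_e\ge\Delta\}$ and $x^*_e<\Delta$ for every large arc.*

The initial state has $\Delta=1+\sum u_e$ and $F=\emptyset$, and it is correct. In a correct state every component $C$ of $F$ satisfies
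$$|b(C)|\le3m\Delta. \tag{5}$$

Let $\mu$ be the largest of the numbers $|b(C)|$ and the capacities of the small arcs. Put $\bar\Delta=\min\{\Delta,4m\mu\}$, and call $\eta=\bar\Delta/m^{10}$ the *unit* of the state. The state is *final* if $\mu=0$.

In a correct state, the large arcs with positive flow are free, so together with $F$ they form a forest. Conservation then gives $x^*_e\le2m\mu$ on the large arcs. Hence $x^*_e<\bar\Delta$ on the large arcs of a correct state that is not final. In a correct final state, $x^*$ vanishes outside $F$ and is determined by conservation.

The *window* consists of the small arcs with $u_e\ge\eta$ and the components with $|b(C)|\ge\eta$. It is nonempty in every state that is not final. Given a set $K$ of large arcs, form the following *auxiliary problem*.

- Reduce the costs so that they vanish on $F$, and contract $F$.
- Round the supplies and the capacities of the window arcs toward zero, to multiples of $\eta$.
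- Give the arcs of $K$ capacity $2\bar\Delta$, and omit all other arcs.
- Add a root that balances the supplies. Join it in both directions to each component that occurs in the problem, with capacity $3m\bar\Delta$ and with a cost greater than the sum of all absolute costs of the other arcs.

In units of $\eta$, the capacities and supplies are polynomially bounded integers. The high cost of the root arcs forces an optimum to minimize the flow on them.

Let $x$ be an optimum, with zeros on the omitted arcs. Extend it to $F$ by conservation, leaving the discrepancy of each component at one node. Let $I$ be the sum of the absolute discrepancies. Let $\beta$ be an upper bound for $x^*$ on the omitted large arcs.

**LEMMA 4** *Suppose that each arc of $F$ is free or has $0\le x_e\le u_e$, and that $\min\{x_e,x^*_e\}<2\bar\Delta$ on $K$. Then*
$$\|x-x^*\|_\infty\le I+m\max\{\eta,\beta\}.$$
*If the state is correct and $\beta\le\eta$, then $I\le4m\eta$ and $\|x-x^*\|_\infty\le5m\eta$.*

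**PROOF** Decompose $x^*-x$ conformally into paths and cycles. The paths carry at most $I$ in total.

Call an arc exceptional if it is omitted, or if it is a window arc with $x_e$ at its rounded capacity and $x^*_e>x_e$. The cycles through exceptional arcs carry at most $m\max\{\eta,\beta\}$.

A small multiple of any other cycle can be added to $x$ in the auxiliary problem, so its cost is nonnegative. A small multiple can also be subtracted from $x^*$, so by uniqueness its cost is negative. Hence there is no other cycle.

In a correct state with $\beta\le\eta$, truncating $x^*$ to the auxiliary capacities gives a solution with root flow at most $(n+2m)\eta$. Rounding the supplies adds at most $n\eta$ to $I$. $\square$

**Step$(K)$** solves the auxiliary problem and chooses the new scale $\Delta'$ uniformly among the multiples of $\eta$ in $[\bar\Delta/4,\bar\Delta/2]$. It contracts the arcs with $\min\{x_e,u_e-x_e\}\ge\Delta'$. It reverses each newly large arc that has $x_e>u_e/2$. The step does not need the extension of $x$ to $F$. A run of steps halts if (5) fails or if $F$ would acquire a cycle.

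The probability that some $\sigma_e$ lies within $5m\eta$ of $\Delta'$ is $O(m^{-8})$. We shall make fewer than $m^3$ steps. We therefore assume that this never happens, and that all auxiliary problems are solved correctly.

A *history* is a sequence of states $\Sigma_0,\dots,\Sigma_j$ produced by steps, possibly with different sets $K$. Let $\eta_t$ be the unit of $\Sigma_{t-1}$. These units decrease with $t$.

**Test$(K)$** solves the auxiliary problem at $\Sigma_j$, using $\eta_j$ as the unit and the scale of $\Sigma_j$ as $\bar\Delta$. Lemma 4 holds for these parameters too. The history *passes* if:

- (5) holds, $I\le4m\eta_j$ and $0\le x\le u$;
- the states $\Sigma_1,\dots,\Sigma_j$ satisfy Definition 2 with $x$ in place of $x^*$.

The second condition takes $O(1)$ comparisons for each arc of $F$ or of the auxiliary problem.

**LEMMA 5** *(a) If a state is correct and $\beta\le\eta$, then Step$(K)$ produces a correct state.*

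*(b) A history of correct states with $\eta_j\ge\beta$ passes the test. If a history passes, then every $\Sigma_t$ with $t\ge1$ and $\eta_t\ge\beta$ is correct.*

*(c) Along a history of correct states, the window sizes sum to $O(m\log m)$.*

**PROOF** In (a) and (b), Lemma 4 bounds the error by $5m$ times the relevant unit. By our assumption on the scales, $x$ and $x^*$ then select the same contracted arcs. A large arc is within $u_e/3$ of one of its bounds, so they also select the same direction for it.

For (c), the scale at least halves in each step. Within $O(\log m)$ steps a window arc becomes large or contracted. By (5), within $O(\log m)$ steps a window component is merged or has its supply changed. There are fewer than $n$ mergers and at most $m$ reversals. $\square$

## 4. A faster implementation

Including all large arcs in every step would cost about $m^2$ operations. We first choose smaller sets $K$, and then show how to recover when they are insufficient.

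### 4.1. Conflicting arcs

Along a history of correct states, an arc that has been large satisfies $x^*_e<u_e$. By (1), it has $c^\pi_e\ge0$ for optimal potentials $\pi$. Say that $(i,j)$ *conflicts with* $(i',j')$ if these two arcs, $(i,j')$ and $(i',j)$ have all been large, and
$$c_{ij}+c_{i'j'}>c_{ij'}+c_{i'j}. \tag{6}$$
Potentials cancel in (6), so $c^\pi_{ij}+c^\pi_{i'j'}>0$. A free arc has reduced cost zero. Therefore *every arc that conflicts with a contracted arc has $x^*_e=0$.*

We insert each arc into a *store* when it becomes large. Arcs are deleted from the store for only two reasons: a conflict with a contracted arc, or the presence of a cheaper stored parallel arc. In both cases the deleted arc has $x^*_e=0$. Put $d=\lceil m^{1/3}\rceil$.

**LEMMA 6** *For an integer $\rho\ge1$, one can maintain a set $K(\rho)$ of stored arcs, in time $\tilde O(d)$ per insertion or deletion, with the following properties.*

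*(a) $|K(\rho)|\le nd+2n^2\rho/d$.*

*(b) Every stored arc outside $K(\rho)$ conflicts with $\lceil d/2\rceil\rho$ distinct stored arcs, which can be listed in time $\tilde O(d\rho)$.*

**PROOF** For each head $j$, list the stored arcs into $j$ in order of arrival. Their tails are distinct. Call two of them *partners* if they are at most $d$ positions apart.

For each ordered pair of tails, let $L(i,i')$ contain the heads $j$ for which $(i,j)$ and $(i',j)$ are partners. Sort it by increasing $c_{ij}-c_{i'j}$. There are no ties, by the normalization of the costs. The entry $j$ of this list *belongs to* the arc $(i,j)$. It is *low* if it is among the first $\rho$ entries of the list. Let $K(\rho)$ consist of the arcs that have fewer than $d/2$ entries that are not low.

At most $nd$ arcs lie in head lists of length at most $d$. Every other arc has at least $d$ entries, so if it is in $K(\rho)$ it has more than $d/2$ low entries. There are at most $n^2\rho$ low entries in all. This proves (a).

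If $j'$ precedes $j$ in $L(i,i')$, then (6) holds. An arc $(i,j)\notin K(\rho)$ has $\lceil d/2\rceil$ choices of $i'$, and $\rho$ choices of $j'$ for each of them. This proves (b).

An insertion or deletion changes $O(d)$ partnerships. Each of these changes the status of $O(1)$ entries. Balanced search trees and one counter per arc give the stated time. $\square$

### 4.2. The recursion

States include the store. We keep them in persistent search trees, so returning to an earlier state costs nothing beyond a logarithmic overhead on all operations. Auxiliary problems with at most $d$ arcs are solved by Orlin's algorithm, and the others by Theorem 4. Thus a step whose window has size $w$ takes time $m^{o(1)}dw$ if $K=\emptyset$, and time $m^{o(1)}(|K|+d^2+dw)$ in general.

Let $\xi=m^{o(1)}$ exceed these overheads by a sufficiently large power of $\log m$. Put $\Xi=\lceil\exp\sqrt{\ln m\ln\xi}\,\rceil$, and
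$$\rho_i=\lceil d^2/n\rceil\,\Xi^{i-1},\qquad B_1=\min\{m,\ 3n^2\rho_1/d\},\qquad B_i=\Xi^{i-1}B_1 .$$
Let $p$ be the least index with $B_p\ge m$. For $i<p$ put $K_i=K(\rho_i)$, and let $K_p$ contain all large arcs. Then $|K_i|\le B_i$, by Lemma 6(a). Contracted arcs of $K_i$ are ignored.

Run$(0)$ applies Step$(\emptyset)$ repeatedly. Algorithm 1 defines Run$(i)$ for $i\ge1$.

> **Run$(i)$**
>
> **Begin**
>
> Let $K$ be the present $K_i$, together with all arcs that become large later in this call.
>
> Do while the current state $\Sigma_0$ is not final:
>
> 1. Call Run$(i-1)$ from $\Sigma_0$, and interrupt it after time $B_i$. Let $\Sigma_0,\dots,\Sigma_k$ be its history.
> 2. By binary search with Test$(K)$, find $j$ such that the history up to $\Sigma_j$ passes (or $j=0$) and the history up to $\Sigma_{j+1}$ fails (or $j=k$). Retain the states up to $\Sigma_j$.
> 3. Apply Step$(K)$ $\lceil10\log_2m\rceil+1$ times, stopping at a final state.
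> 4. Suppose that $i\ge2$, and that some arc contracted since $\Sigma_0$ was stored but outside $K_{i-1}$ at $\Sigma_0$. Take one such arc, list its conflicts at $\Sigma_0$ by Lemma 6(b), and delete them from the current store.
>
> **End.**

**Algorithm 1.** The history of a call consists of the states retained in line 2 and those produced in line 3.

We charge at least $d$ time units for each insertion into the store. For $i<p$, the set $K$ then gains at most $B_{i+1}/d\le B_i$ arcs during a call. A test involves $O(B_i)$ arcs and nodes, because its window arcs were already handled in line 1. Line 4 takes time $\tilde O(d^2\rho_{i-1})=\tilde O(B_{i-1})$, since $d^3=O(n^2)$. An iteration therefore costs at most $\xi B_i$, plus $\xi dw$ for each window of size $w$ in line 3.

Consider a call that starts at a state reached through correct states. If $i\ge1$, let $\beta$ be the largest $x^*_e$ among the arcs that are large and outside $K$ at its start, or zero if there are none. The call becomes *overdue* once its history has an initial segment of correct states that ends in a state of unit $\eta<\beta$. For $i=0$ we use the same definition, with $\beta$ taken over all arcs that are large in that state.

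Give a history the following *credit*: $d$ for each element of each window, $B_1$ for each contraction, and, if $p\ge2$, $n^2/d^2$ for each deletion from the store. Put $B_0=0$ and
$$Q_0=\xi,\qquad Q_i=\xi\big(1+\max\{6\Xi,\ 2Q_{i-1}\}\big).$$

**LEMMA 7** *As long as a call of Run$(i)$ is not overdue, its history is correct and its running time is at most $Q_iC+2\xi B_i$. Here $C$ is the credit of its history, including the window of any step of its own that is in progress.*

**PROOF** The case $i=0$ follows from Lemma 5(a). Let $i\ge1$.

In line 2, let $\Sigma_{j^*}$ end the longest correct initial segment. If $j>j^*$, Lemma 5(b) gives $\eta_{j^*+1}<\beta$. If $j<j^*$, it gives $\eta_{j+1}<\beta$. Either case makes the call overdue. So, in a call that is not overdue, line 2 retains exactly the longest correct segment. Line 3 preserves correctness by Lemma 5(a), and the deletions in line 4 are valid.

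Consider a completed iteration that does not reach a final state. There are two cases.

*The inner call became overdue.* Then a retained state has a unit smaller than $x^*_e$, for some large arc $e$ omitted by the inner call. After line 3 the scale is below that unit, so $e$ has been contracted in this iteration. For $i=1$ this earns credit $B_1$.

For $i\ge2$, the arc $e$ was stored at $\Sigma_0$, since $x^*_e>0$, and it was outside $K_{i-1}$. Hence line 4 applies, and at least $d\rho_{i-1}/2$ arcs leave the store during the iteration. This earns at least $n^2\rho_{i-1}/(2d)=B_i/(6\Xi)$.

*The inner call did not become overdue.* Then its history is correct and is retained in full, and the call used all of its time. If it was interrupted in a step of its own, line 3 processes the same window. By induction, the iteration earns at least
$$(B_i-2\xi B_{i-1})/Q_{i-1}\ge B_i/(2Q_{i-1}).$$

In both cases the iteration costs at most $Q_i$ times its credit. The term $2\xi B_i$ covers the initial listing of $K$ and the overhead of the last iteration. $\square$

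**THEOREM 5** *Let a network have $n$ nodes, $m=O(n^2)$ arcs, and finite integer bounds and costs. A Las Vegas algorithm either finds a feasible flow and potentials that put every arc in kilter, or determines that the network is infeasible. Its expected running time is*
$$\min\{nm,\ n^2m^{1/3}\}\;n^{o(1)}\ \le\ n^{8/3+o(1)},$$
*and all its numbers have length polynomial in the input length.*

**PROOF** Call Run$(p)$ from the initial state. It omits no large arc, so it is never overdue. It ends in a correct final state, from which we obtain $x^*$.

By Lemma 5(c), the credit is $O(md\log m+nB_1)$, plus $O(mn^2/d^2)$ if $p\ge2$.

- If $m<n^{3/2}$, then $B_1=m$ and $p=1$. The credit is $O(nm\log m)$.
- If $m\ge n^{3/2}$, then $B_1\le6nd$. The credit is $O(n^2m^{1/3}\log m)$.

Moreover $Q_p\le\Xi\,(O(\xi))^{p+1}=m^{o(1)}$ and $B_p\le\Xi m$. Lemma 7 now gives the time bound, provided that none of the unlikely events excluded in Section 3.2 occurs.

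To certify the result, form its residual network. Add a source with arcs of cost zero to all nodes, give every node demand one, and give every arc capacity $n$. Solve this problem by Theorem 4. If our flow is optimal, the support of the solution reaches every node and consists of arcs that are tight for the shortest distances. The negated distances are then optimal potentials. Check feasibility and (1) directly. Restart if the check fails or the time bound is exceeded. The expected number of attempts is $O(1)$.

Supplies and reduced costs are sums of input numbers. Each scale is obtained from such a sum by polynomially many multiplications by rationals of $O(\log m)$ bits. Together with Theorem 4, this bounds the lengths of all numbers. $\square$

## 5. Comparison with the MOK algorithm and Orlin's algorithm

With $S(n,m)=O(m+n\log n)$, the bounds are as follows.

| Algorithm | General bound | For $m=\Theta(n^2)$ |
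|---|---|---|
| MOK, faster form | $O(mS(n,m)\log(nU))$ | $O(n^4\log(nU))$ |
| Orlin (1993) | $O(mS(n,m)\log n)$ | $O(n^4\log n)$ |
| Theorem 5 (expected, $m=O(n^2)$) | $\min\{nm,n^2m^{1/3}\}\,n^{o(1)}$ | $n^{8/3+o(1)}$ |

The gain is polynomial whenever $m\ge n^{1+\delta}$ for a fixed $\delta>0$. For $m=O(n)$, Theorem 5 does not improve on Orlin's bound. The two earlier algorithms are deterministic and much simpler, and our improvement is asymptotic.

For an infeasible network, the MOK algorithm gives a repair together with an upper bound on its size. The new algorithm gives a smallest repair.

**THEOREM 6** *Under the assumptions and within the expected time of Theorem 5, one can find a circulation that minimizes the total violation*
$$\sum_e\big((l_e-x_e)^++(x_e-u_e)^+\big)$$
*and has least cost among all such circulations.*

**PROOF** Let $M=1+3\sum|c_e|$. Beside each arc $e$, add a parallel arc of cost $M+c_e$ and an opposite arc of cost $M-c_e$. Give both the bounds $0$ and $\sum_f(|l_f|+|u_f|)$. This capacity suffices, because it bounds the total violation of the zero circulation.

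Any residual cycle that lowers the total flow on the added arcs has negative cost. So an optimum first minimizes that flow, which then equals the total violation, and next minimizes the original cost. The new network has $3m$ arcs, and Theorem 5 applies. $\square$

## References

- arXiv:2612.21496 (2026) Maximum flow and minimum-cost flow in near-linear time. Preprint.
- BENCZÚR A.A. and KARGER D.R. (2015) Randomized approximation schemes for cuts and flows in capacitated graphs. *SIAM Journal on Computing* **44**, 290–319.
- VAN DEN BRAND J., CHEN L., KYNG R., LIU Y.P., MEIERHANS S., PROBST GUTENBERG M. and SACHDEVA S. (2024) Almost-linear time algorithms for decremental graphs: min-cost flow and more via duality. *Proc. FOCS*; arXiv:2407.10830.
- CHEN L., KYNG R., LIU Y.P., PENG R., PROBST GUTENBERG M. and SACHDEVA S. (2022) Maximum flow and minimum-cost flow in almost-linear time. *Proc. FOCS*; arXiv:2203.00671.
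- CIUPALA L. (2005) A scaling out-of-kilter algorithm for minimum cost flow. *Control and Cybernetics* **34**, 1169–1174.
- CLARKSON K.L. (1995) Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM* **42**, 488–499.
- FULKERSON D.R. (1961) An out-of-kilter method for minimal cost flow problems. *SIAM Journal on Applied Mathematics* **9**, 18–27.
- GHIYASVAND M. (2014) A new polynomial-time implementation of the out-of-kilter algorithm using Minty's lemma. *Control and Cybernetics* **43**.
- HAIR I.M., LI G.Z., LI J. and ZHANG J. (2026) Bellman-Ford in almost-linear time. arXiv:2607.19346.
- HOFFMAN A.J. (1960) Some recent applications of the theory of linear inequalities to extremal combinatorial analysis. *Proc. Symposia in Applied Mathematics* **10**, 113–127.
- KLEITMAN D.J. and WINSTON K.J. (1982) On the number of graphs without 4-cycles. *Discrete Mathematics* **41**, 167–172.
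- LITTLESTONE N. (1988) Learning quickly when irrelevant attributes abound. *Machine Learning* **2**, 285–318.
- MADRY A. (2010) Fast approximation algorithms for cut-based problems in undirected graphs. *Proc. FOCS*, 245–254.
- MINTY G.J. (1960) Monotone networks. *Proc. Royal Society of London A* **257**, 194–212.
- ORLIN J.B. (1993) A faster strongly polynomial minimum cost flow algorithm. *Operations Research* **41**, 338–350.
- RÄCKE H. (2008) Optimal hierarchical decompositions for congestion minimization in networks. *Proc. STOC*, 255–264.
- TARDOS É. (1985) A strongly polynomial minimum cost circulation algorithm. *Combinatorica* **5**, 247–255.
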